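# A Q Method for Arbitrary Norm Cones and for p-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

Key words: Q method, Norm cones, p-order cone programming, Interior point methods, Iteration complexity

**Abstract**

The Q method of Alizadeh and Xia describes a point of a second order cone by two eigenvalues and a frame. We ask how much of this depends on the norm being Euclidean. For $n$ cones of arbitrary norms we give a primal-dual variant which, from a standard starting point, reduces the duality gap by a factor $\epsilon$ in $O(\sqrt n\log(1/\epsilon))$ steps. Each step minimizes a weighted sum of squared norms plus a quadratic. For $\ell_p$ norms of dimension at most $d$, with $1<p<\infty$ fixed, the whole run can be carried out with $O(\sqrt n\,d^{\alpha}\log(1/\epsilon))$ linear systems, where $\alpha=|p-2|/(2p+|p-2|)<1/3$. For $p\ne2$, the known self-concordant barriers give the exponent $1/2$ in place of $\alpha$.

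## 1 Introduction

Given a norm $\|\cdot\|_{(i)}$ on $\mathbb R^{n_i}$ for each $i$, we consider the problem

$$\begin{array}{ll}\min & c^Tx\\ \text{s.t.} & Ax=b\\ & x_{i0}\ge\|\bar x_i\|_{(i)}\quad i=1,\dots,n.\end{array}\tag{1}$$

The blocks of $x$ are $x_i=(x_{i0},\bar x_i)\in\mathbb R^{n_i+1}$, the matrix $A$ has full row rank, and $N=\sum(n_i+1)$. A block with $n_i=0$ is a nonnegative variable. Euclidean norms give second order cone programming (SOCP), and $\ell_p$ norms give p-order cone programming.

The Q method was designed for semidefinite programming [2], and was carried over to SOCP in [3] and to symmetric cones in [4]. In [3] centrality amounts to two scalar equations per block, whatever its dimension. The rest of the block is a frame shared by the primal and the dual. These equations make sense for every norm, although the Jordan algebra and the rotations are lost. Does the number of cones, rather than their dimension, still govern the work of following their solutions?

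We recall the closest results. General conic methods take a number of iterations of the order of the square root of the barrier parameter; see [7] for recent bounds. For p-order cones this means $O(\sqrt N\log(1/\epsilon))$ linear systems [11, 13]. In [5] it is shown that for $p>2$ every symmetric self-concordant barrier for the $\ell_p$ ball has parameter nearly linear in the dimension. The same paper passes this limit for the minimization of a *single* $\ell_p$ norm. In [1] that problem is solved with $N^\alpha$ linear systems up to logarithmic factors, where

$$\alpha=\frac{|p-2|}{2p+|p-2|},$$

and in [8] the number of terms is replaced by the rank in overconstrained regression with $p\ge 2$. In [12] a nonsmooth objective is kept intact in the subproblems of a path-following method, but the constraints still need a self-concordant barrier.

We prove two bounds for reducing the gap by a factor $\epsilon$. Both start from a standard point, which an artificial problem supplies.

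* For arbitrary norms, $O(\sqrt n\log(1/\epsilon))$ squared-norm problems suffice (Theorem 1).
* For $\ell_p$ norms of dimension at most $d$, with $1<p<\infty$ fixed, $O(\sqrt n\,d^\alpha\log(1/\epsilon))$ linear systems suffice (Theorem 2).

The second bound is the usual one for SOCP when $p=2$, and has the exponent of [1] when $n=1$. After large cones are split, its leading factor is $n^{1/2-\alpha}N^\alpha$. To our knowledge it is the first bound for general p-order cone programming that improves on $\sqrt N$ whenever $N/n\to\infty$.

Our iteration starts from the central equations of [3], but it moves the frames by averaging, and it lets the primal and dual frames disagree slightly. Arithmetic, including the evaluation of powers, is exact throughout, and $0<\epsilon\le1/2$.

## 2 Spectral and duality properties

### 2.1 Algebraic notions

Fix a block with $n_i\ge1$ and drop its index. A *frame* is a pair $(u,u^*)$ with $\|u\|=\|u^*\|_*=u^Tu^*=1$, where $\|\cdot\|_*$ is the dual norm. Vectors $x$ and $z$ *share* this frame if

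$$x=\tfrac{\lambda_1}2(1,u)+\tfrac{\lambda_2}2(1,-u),\qquad z=\tfrac{\omega_1}2(1,u^*)+\tfrac{\omega_2}2(1,-u^*).$$

Such decompositions are known from generalized spin factors; see [9]. For the Euclidean norm $u^*=u$ and we have a Jordan frame. With the parameter doubled, the centrality conditions of [3] read

$$\lambda_1\omega_1=\lambda_2\omega_2=2\mu,\qquad\lambda_1,\lambda_2>0.\tag{2}$$

We need a form of (2) that measures the failure to share a frame. Let $\psi$ be a finite convex function with finite conjugate $\psi^*$, and put

$$\Gamma(v,g)=\psi(v)+\psi^*(g)-g^Tv.$$

This function is nonnegative and convex in each argument separately. It vanishes exactly when $g\in\partial\psi(v)$. Given $x$ with $x_0>0$, a vector $z$, and numbers $\sigma,\mu>0$, define

$$\begin{gathered}v=\frac{\bar x}{x_0},\qquad g=-\frac{x_0\bar z}{\sigma\mu},\qquad f=\sigma\,\Gamma(v,g),\\ r_1=\frac{x_0z_0}{\mu}-\sigma\bigl(1+\psi^*(g)\bigr)-1,\qquad r_2=\sigma\bigl(1-\psi(v)\bigr)-1.\end{gathered}\tag{3}$$

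When $n_i=0$ we use the same formulas with $\psi=\psi^*=0$. Adding them gives

$$x^Tz/\mu=2+r_1+r_2+f.\tag{4}$$

PROPOSITION 1 *Let $\psi=\|\cdot\|^2$. Then $r_1=r_2=f=0$ for some $\sigma>0$ if and only if $x$ and $z$ share a frame and satisfy (2).*

Proof: Here $\psi^*=\frac14\|\cdot\|_*^2$, and $f=0$ means that $v=tu$ and $g=2tu^*$ for a frame and a real $t$. Then $r_2=0$ says $\sigma(1-t^2)=1$, after which $r_1=0$ says $x_0z_0=2\sigma\mu$. The three equations therefore amount to

$$x=x_0(1,tu),\qquad z=z_0(1,-tu^*),\qquad |t|<1,\qquad x_0z_0(1-t^2)=2\mu.$$

This is (2) with $\lambda_{1,2}=x_0(1\pm t)$ and $\omega_{1,2}=z_0(1\mp t)$. ■

### 2.2 Geometric notions

Let $\mathcal K$ be the product of the cones in (1). Its dual cone $\mathcal K^*$ is defined by the dual norms, and the dual problem is

$$\max\{b^Ty:\ A^Ty+z=c,\ z\in\mathcal K^*\}.\tag{5}$$

Write $\mathcal L=\ker A$, and choose a function $\psi_i$ for each block. A *state* is a tuple $(x,z,\sigma,\mu)$ with $Ax=b$, $c-z\in\mathcal L^\perp$, and all $x_{i0},\sigma_i,\mu$ positive. Its distance $\delta$ from centrality is given by

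$$\delta^2=\sum_i\left(r_{i1}^2+r_{i2}^2+f_i\right).$$

PROPOSITION 2 *Suppose that each $\psi_i$ is at most $1$ on the unit ball of $\|\cdot\|_{(i)}$, and that $\delta\le1/2$. Then*

$$z\in\mathcal K^*,\qquad\psi_i(v_i)\le1-\frac1{2\sigma_i},\qquad x^Tz\le4n\mu.$$

Proof: In each block, for $\|v'\|\le1$,

$$\frac{x_0}\mu z^T(1,v')=1+r_1+\sigma\bigl(1+\psi^*(g)-g^Tv'\bigr)\ge1+r_1+\sigma\bigl(1-\psi(v')\bigr)>0.$$

This proves the first claim. The second is $r_2\ge-1/2$, and the third follows by summing (4). ■

A *standard starting point* is a feasible pair for (1) and (5) in which $\bar x_i=\bar z_i=0$ for all $i$, and all products $x_{i0}z_{i0}$ equal the same number $2\mu_0>0$. The artificial problem of [10] provides one, as we now check. Let $e$ be the vector with every block equal to $(1,0)$.

PROPOSITION 3 *Suppose that (1) and (5) have feasible solutions with $x^{*T}z^*=0$. Let $\rho>0$ satisfy $\rho\ge8\sqrt n\max(\|c\|_2,\|x^*\|_2,\|z^*\|_2)$. Then*

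$$\begin{array}{ll}\min & c^Tx+\rho^2\xi\\ \text{s.t.} & Ax+\xi(b-\rho Ae)=b\\ & (\rho e-c)^T(x-\rho e)+\xi'=\rho^2\\ & x\in\mathcal K,\quad\xi,\xi'\ge0\end{array}$$

*has a standard starting point with gap $(n+2)\rho^2$. Any of its primal-dual feasible pairs with gap at most $\epsilon\rho^2/2$ yields $x\in\mathcal K$, $z\in\mathcal K^*$ and $y$ with*

$$\|b-Ax\|_2\le\epsilon\|b-\rho Ae\|_2,\quad\|c-A^Ty-z\|_2\le\epsilon\|c-\rho e\|_2,\quad x^Tz\le\epsilon\rho^2.\tag{6}$$

Proof: Let $\zeta,\zeta'$ be the dual slacks of $\xi,\xi'$. The dual equations are

$$z=c-A^Ty+\zeta'(\rho e-c),\qquad\zeta=\rho^2-(b-\rho Ae)^Ty.$$

Start from $x=z=\rho e$, $y=0$, $\xi=\zeta'=1$, $\xi'=\zeta=\rho^2$.

Next extend the optimal pair by $\xi^*=\zeta'^*=0$. The equations give

$$\xi'^*=\rho^2+(\rho e-c)^T(\rho e-x^*),\qquad\zeta^*=\rho^2-(x^*-\rho e)^T(c-z^*),$$

and both numbers are at least $\rho^2/2$. Primal and dual feasible displacements are orthogonal, so the gap of any feasible pair equals $x^Tz^*+z^Tx^*+\xi\zeta^*+\zeta'\xi'^*$. A gap at most $\epsilon\rho^2/2$ thus forces $\xi+\zeta'\le\epsilon$, and (6) follows. ■

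## 3 The Q method for norm cones

Fix a state. In each block we split a direction $h$ into a multiple of $x$ and a displacement $k$ of the frame:

$$h=\theta_1x+x_0(0,k),\qquad\theta_2=\theta_1-\sigma g^Tk.$$

The quantities $\theta_1,\theta_2,k$ are linear in $h$. With $\theta_i=(\theta_{i1},\theta_{i2})$ and $r_i=(r_{i1},r_{i2})$, the search direction comes from

$$\min_{h\in\mathcal L}\ \Xi(h)=\sum_i\Bigl[r_i^T\theta_i+\tfrac12\|\theta_i\|_2^2+\tfrac{\sigma_i}4\Gamma_i(v_i+2k_i,g_i)\Bigr].\tag{7}$$

For $\psi_i=\|\cdot\|_{(i)}^2$, the objective is a convex quadratic plus $\frac14\sum\sigma_i\|v_i+2k_i\|_{(i)}^2$. We then call (7) a *squared-norm problem*. In SOCP it is a linear system.

We allow inexact solutions. Given $h$ and vectors $\hat g_i\in\mathbb R^{n_i}$, put $\hat v_i=v_i+2k_i$ and $\chi_i=r_i+\theta_i$. Define a linear form in a second direction $h'$ by

$$L(h')=\sum_iL_i(h_i'),\qquad L_i(h'_i)=\chi_i^T\theta_i'+\tfrac{\sigma_i}2(\hat g_i-g_i)^Tk_i'.$$

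We call $(h,\hat g)$ a *step* if $h\in\mathcal L$ and $L$ vanishes on $\mathcal L$. Its *defect* is $\sum\hat f_i$, where $\hat f_i=\sigma_i\Gamma_i(\hat v_i,\hat g_i)$.

Since each $\psi_i^*$ is finite, $\Xi$ is coercive. A minimizer, together with the subgradients $\hat g_i\in\partial\psi_i(\hat v_i)$ that certify it, is a step of defect zero. By solving (7) we mean finding such a pair.

Identifying $L$ with a vector of $\mathcal L^\perp$, we update the state by

$$x^+=x+h,\qquad z^+=z-\mu L,\qquad\sigma_i^+=\sigma_i(1+\theta_{i1})(1-\chi_{i2}).\tag{8}$$

Because of the factor 2 in (7), both $v$ and $g$ move about halfway towards $(\hat v,\hat g)$. This lets convexity take the place of derivative bounds.

PROPOSITION 4 *There is an absolute constant $\eta\in(0,1/100]$ with the following property. If a step has $Z=\delta^2+\sum\hat f_i\le4\eta^2$, then $\|\theta\|_2,\|\chi\|_2\le\sqrt Z$, and (8) defines a state with $\delta^+\le\frac34\sqrt Z$.*

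Proof: All implied constants in this proof are absolute. In each block let $a=\sigma\Gamma(\hat v,g)$ and $a'=\sigma\Gamma(v,\hat g)$. From the definition of $\Gamma$,

$$\sigma(\hat g-g)^T(\hat v-v)=a+a'-f-\hat f,$$

and therefore

$$L_i(h_i)=\chi_i^T\theta_i+\tfrac14(a_i+a_i'-f_i-\hat f_i).\tag{9}$$

The equation $L(h)=0$ now reads

$$\|2\theta+r\|_2^2+\sum_i(a_i+a_i')=Z.\tag{10}$$

As $2\theta=(2\theta+r)-r$ and $2\chi=(2\theta+r)+r$, the bounds on $\theta$ and $\chi$ follow. In particular $x_{i0}^+$ and $\sigma_i^+$ are positive. Put

$$m_i=\|r_i\|_2^2+\|\theta_i\|_2^2+f_i+a_i+a_i'+\hat f_i,$$

so that $\sum m_i=O(Z)$.

We drop the block index. From (3) and (8),

$$v^+=v+\frac{\hat v-v}{2(1+\theta_1)},\qquad g^+=g+\frac{\hat g-g}{2(1-\chi_2)}.$$

These are convex combinations with coefficients $\frac12+O(\sqrt Z)$. Convexity of $\Gamma$ in each argument gives

$$f^+\le\bigl(\tfrac14+O(\sqrt Z)\bigr)(f+a+a'+\hat f).$$

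Hence $f^+=O(m)$, and by (10),

$$\sum_if_i^+\le\tfrac12Z+O(Z^{3/2}).\tag{11}$$

Next substitute $\psi(v^+)=\psi(v)+g^T(v^+-v)+\Gamma(v^+,g)-\Gamma(v,g)$ in (3). We obtain

$$1+r_2^+=(1-\chi_2)\Bigl[1+\chi_2+\theta_1r_2-(1+\theta_1)\bigl(\sigma\Gamma(v^+,g)-f\bigr)\Bigr].$$

Since $0\le\sigma\Gamma(v^+,g)\le f+a$, this shows $r_2^+=O(m)$.

Finally, within the block we have $z^Th/\mu=(1+r_1+r_2+f)\theta_1+\theta_2$ and $L_i(x)=\chi_1+\chi_2$. With (4) and (9) these give

$$x^{+T}z^+/\mu=2+f+(r_1+r_2+f)\theta_1-L_i(h)=2+O(m).$$

Applying (4) to the new state yields $r_1^+=O(m)$. Thus $\|r^+\|_2^2=O(Z^2)$. By (11), $(\delta^+)^2\le\frac12Z+O(Z^{3/2})$, which is at most $\frac9{16}Z$ when $\eta$ is small enough. ■

Let $\beta=\eta/(100\sqrt n)$. From a state with $\delta\le\eta$ and $\mu=\mu_0$, the algorithm runs as follows.

**Do until** $\mu\le\epsilon\mu_0/2$.

1. Divide $\mu$ by $1+\beta$, and multiply every $\sigma_i$ by $1+\beta$.
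2. Find a step of defect at most $\eta^2/100$.
3. Update the state by (8).

**End**

COROLLARY 1 *An iteration that begins with $\delta\le\eta$ ends with $\delta\le\frac45\eta$. It changes the vector $(\log\sigma_i)$ by at most $1$ in Euclidean norm.*

Proof: Instruction 1 fixes $v$ and $g$, and multiplies $1+r_1$, $1+r_2$ and $f$ by $1+\beta$. After it, $\delta\le(1+\beta)\eta+\beta\sqrt{2n}\le1.03\eta$. Hence $\sqrt Z\le1.04\eta$, and Proposition 4 gives $\delta^+\le0.78\eta$. By (8), the change in $(\log\sigma_i)$ is at most $\beta\sqrt n+4\sqrt Z\le1$. ■

THEOREM 1 *Let the norms in (1) be arbitrary, and let a standard starting point be given. The algorithm returns feasible solutions of (1) and (5) whose gap is at most $\epsilon$ times the initial gap. It takes $O(\sqrt n\log(1/\epsilon))$ iterations, with an absolute implied constant. Each iteration solves one squared-norm problem and evaluates each norm and each dual norm once.*

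Proof: Take $\psi_i=\|\cdot\|_{(i)}^2$, and start with $\sigma_i=1$, so that $\delta=0$. Corollary 1 maintains $\delta\le\eta$. By Proposition 2 the iterates lie in their cones, and the final gap is at most $4n\mu\le\epsilon\cdot2n\mu_0$. The number of iterations is $\lceil\log(2/\epsilon)/\log(1+\beta)\rceil$. ■

## 4 The p-order cones

Fix $2<p<\infty$, so that $\alpha=(p-2)/(3p-2)$. Let block $i$ carry the $\ell_{p_i}$ norm, where $2\le p_i\le p$. Let $d\ge1$ be an upper bound on $n_i$ over the blocks with $p_i\ne2$. In this section $C$ and all implied constants depend only on $p$, and $\asymp$ denotes equality up to such factors.

Applying [1] directly to each subproblem would cost about $N^\alpha$ linear systems. To replace $N$ by $d$, we smooth each cone by a small fraction of its current slack. The smoothing errors, each measured against its own slack, may then add up to order $n$, while $\delta$ must stay below a constant. So we center with respect to the smoothed cones, and pay only for *changing* the smoothing.

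### 4.1 Smoothing the cones

For $2\le q\le p$ we use the function of [5], shifted by a constant:

$$\gamma_q(t)=\begin{cases}\frac q2t^2+1-\frac q2,&|t|\le1,\\ |t|^q,&|t|\ge1.\end{cases}$$

It satisfies $0\le|t|^q-\gamma_q(t)\le\frac q2-1$. For a small constant $\kappa\in(0,1]$, to be fixed later, set

$$\psi_i(v)=\tau_i^{p_i}\sum_{j=1}^{n_i}\gamma_{p_i}(v_j/\tau_i),\qquad\text{where}\quad\sigma_i\tau_i^{p_i}=\kappa/d.\tag{12}$$

The thresholds $\tau_i$ stay fixed during an iteration. At its end they are reset so that (12) holds again.

PROPOSITION 5 *Suppose that $\sigma_i\tau_i^{p_i}=(\kappa/d)\exp(s_i)$ with $\|s\|_2\le1$. Resetting the thresholds, with $x,z,\sigma,\mu$ fixed, changes $\delta$ by at most $C\sqrt\kappa$.*

Proof: A block with $p_i=2$ does not depend on $\tau_i$. Consider any other block, write $q=p_i$, and let a dot denote differentiation in $\log\tau$. Then

$$\dot\psi(v)=-\frac{q(q-2)}2\,\tau^{q-2}\sum_j\max(\tau^2-v_j^2,0).$$

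This function of $v$ is bounded by $Cd\tau^q$, and has Euclidean Lipschitz constant at most $C\sqrt d\,\tau^{q-1}$. Also $\dot\psi^*(g)=-\dot\psi(\tilde v)$, where $\nabla\psi(\tilde v)=g$. Strong convexity gives $\Gamma(v,g)\ge\tau^{q-2}\|v-\tilde v\|_2^2$, so

$$|\dot\Gamma|=|\dot\psi(v)-\dot\psi(\tilde v)|\le C\sqrt{d\tau^q\,\Gamma}.$$

Throughout the reset, $\sigma d\tau^q\le3\kappa$. As functions of $\log\tau$, the residuals $r_1,r_2$ therefore have Lipschitz constant $C\kappa$, and $\sqrt f$ has Lipschitz constant $C\sqrt\kappa$. Now $\log\tau_i$ moves by $|s_i|/p_i$, and $\delta$ is the Euclidean norm of the vector of all $r_{i1},r_{i2},\sqrt{f_i}$. ■

### 4.2 Computing a step

By a *solve* we mean the minimization over $\mathcal L$ of a positive definite quadratic form plus a linear form. The next two propositions adapt the reweighting and refinement schemes of [1], whose width reduction goes back to [6]. We prove them in full, because we need bounds that are independent of the number of coordinates.

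PROPOSITION 6 *Let $\ell$ and $\Delta\mapsto\Delta_l$ be finitely many linear forms on $\mathcal L$, and let $p_l\in[2,p]$. Let $H$ be a positive definite quadratic form with $H(\Delta)\ge\sum\Delta_l^2$, and put*

$$M(\Delta)=H(\Delta)+\sum_l|\Delta_l|^{p_l}.$$

*Given $V>0$, suppose that some $\Delta^*$ has $\ell(\Delta^*)=1$ and $M(\Delta^*)\le V$. Then $O(1+V^\alpha)$ solves produce $\Delta$ with $\ell(\Delta)=1$ and $M(\Delta)\le CV$.*

Proof: Let $T=\lceil V^\alpha\rceil$. We keep weights $w_l\ge0$, initially zero, and define

$$R_l=(1+w_l)^{p_l-2},\qquad\Phi=\sum w_l^{p_l},\qquad E=\min_{\ell(\Delta)=1}\Bigl[H(\Delta)+\sum R_l\Delta_l^2\Bigr].$$

In each round, one solve and a rescaling give the minimizer $\Delta$. Let $S=\{l:|\Delta_l|^{p_l-2}>2R_l\}$.

* If $\sum_S\Delta_l^2\le V/T$, *accept* $\Delta$ and add $|\Delta_l|/T$ to every $w_l$.
* Otherwise *reject* it, and for each $l\in S$ raise $w_l$ until $R_l$ has doubled.

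We stop after $T$ acceptances. Neither $\Phi$ nor $E$ ever decreases.

In an accepted round, the choice of $T$ gives

$$\sum_S(|\Delta_l|/T)^{p_l}\le V/T^3+(V/T^3)^{p/2}\le2V/T.$$

The same sum over $l\notin S$ is at most $2E/T$. Moreover $\sum w_l^{p_l-1}|\Delta_l|\le\sqrt{\Phi E}$. Since $(w+t)^q-w^q\le C(w^{q-1}t+t^q)$ for $w,t\ge0$ and $q\in[2,p]$, the round raises $\Phi$ by at most

$$\frac CT\bigl(\sqrt{\Phi E}+E+V\bigr).$$

In a rejected round, let $Y=\sum_SR_l\Delta_l^2>V/T$. For $l\in S$ the new weight is below $|\Delta_l|$, so $\Phi$ rises by at most $2Y$. By optimality of $\Delta$, the new objective at any $\Delta'$ with $\ell(\Delta')=1$ is at least

$$E+\sum_SR_l\bigl[(\Delta_l'-\Delta_l)^2+\Delta_l'^2\bigr]\ge E+Y/2.$$

Thus $E$ rises by at least $Y/2$.

Summing over the rounds so far, the current values satisfy $\Phi\le C(\sqrt{\Phi E}+E+V)$. Hence $\Phi\le C_1(E+V)$ for a constant $C_1$. On the other hand, for $0<\vartheta\le1$ and $q\in[2,p]$,

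$$w^{q-2}t^2\le\vartheta w^q+\vartheta^{-(p-2)/2}|t|^q.$$

Testing the definition of $E$ with $\Delta^*$, and taking $\vartheta$ small enough, gives $E\le\Phi/(2C_1)+CV$. It follows that $\Phi,E\le CV$ at all times. Each rejection raises $E$ by at least $V/(2T)$, so there are $O(T)$ of them.

Return the average $\bar\Delta$ of the accepted vectors. It has $\ell(\bar\Delta)=1$, $H(\bar\Delta)\le E$ and $|\bar\Delta_l|\le w_l$. Therefore $M(\bar\Delta)\le E+\Phi\le CV$. ■

PROPOSITION 7 *Let $\phi$ be a convex quadratic, let the $t_l$ be affine functions, and let $p_l\in[2,p]$. Suppose that*

$$G(h)=\phi(h)+\sum_l\gamma_{p_l}(t_l(h))$$

*is strongly convex on $\mathcal L$, and that $G(0)-\min_{\mathcal L}G\le V_0$ for a given $V_0\ge1$. Then $O(V_0^\alpha)$ solves produce $h\in\mathcal L$ and numbers $\pi_l$ with*

$$\nabla\phi(h)+\sum_l\pi_l\nabla t_l\in\mathcal L^\perp,\qquad\sum_l\bigl[\gamma_{p_l}(t_l(h))+\gamma_{p_l}^*(\pi_l)-\pi_lt_l(h)\bigr]\le C.\tag{13}$$

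Proof: Almost everywhere $\gamma_q''(t)\asymp1+|t|^{q-2}$. Also $|t+us|\ge(|t|+|s|)/16$ for all $u$ in a subset of $[0,\frac12]$ of measure at least $\frac14$. Taylor's formula therefore gives

$$D_q(t,s):=\gamma_q(t+s)-\gamma_q(t)-\gamma_q'(t)s\asymp(1+|t|^{q-2})s^2+|s|^q.\tag{14}$$

At the current $h$ put

$$\begin{gathered}\ell(\Delta)=-\nabla G(h)^T\Delta,\qquad\Delta_l=\nabla t_l^T\Delta,\\ B_l=1+|t_l(h)|^{p_l-2},\qquad H(\Delta)=\Delta^T\nabla^2\phi\,\Delta+\sum B_l\Delta_l^2.\end{gathered}$$

By (14), the convex function $D(\Delta)=G(h+\Delta)-G(h)+\ell(\Delta)$ satisfies $D\asymp M$.

Suppose that $G(h)-\min G\ge V$. Then some $\Delta^*$ has $\ell(\Delta^*)\ge V+D(\Delta^*)$. Scaling it down gives a vector with $\ell=V$ and $D\le V$. Proposition 6, applied to $\ell/V$, finds $\Delta$ with $\ell(\Delta)=V$ and $M(\Delta)\le CV$. As $M(u\Delta)\le u^2M(\Delta)$ for $0\le u\le1$, a move by a small fixed multiple of $\Delta$ lowers $G$ by at least $V/C$.

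Thus $O(1)$ such calls reduce an excess of at most $2V$ to at most $V$. A call that breaks down, exceeds its bound on solves, or fails to lower $G$ is discarded. This can happen only if the excess is already below $V$. We take $V=V_0/2,V_0/4,\dots$ until the excess is below a small constant. The number of solves is $O(V_0^\alpha+\log 2V_0)=O(V_0^\alpha)$.

One more solve gives the minimizer $\Delta$ of $\frac12H-\ell$. Write $\nu^2=H(\Delta)=\ell(\Delta)$. If $\nu>1$, then $\ell(\Delta/\nu)>1$ and $M(\Delta/\nu)\le2$, so $G$ can be lowered by a fixed positive amount. We choose the final excess below that amount. Hence $\nu\le1$, and every $|\Delta_l|\le1$.

Return $h+\Delta$ and $\pi_l=\gamma_{p_l}'(t_l(h))+B_l\Delta_l$. The first part of (13) is the optimality condition for $\Delta$. The $l$th term of the second part equals

$$\sup_s\bigl[D_{p_l}(t_l(h),\Delta_l)-D_{p_l}(t_l(h),s)+B_l\Delta_l(s-\Delta_l)\bigr],$$

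which is at most $CB_l\Delta_l^2$ by (14). The sum is at most $C\nu^2\le C$. ■

### 4.3 The number of linear systems

THEOREM 2 *Fix $1<p<\infty$, and let $\alpha=|p-2|/(2p+|p-2|)$. Suppose that block $i$ of (1) carries the $\ell_{p_i}$ norm, with every $p_i$ between $2$ and $p$ inclusive. Let $d\ge1$ bound $n_i$ on the blocks with $p_i\ne2$. From a standard starting point, one can compute feasible solutions of (1) and (5) with gap at most $\epsilon$ times the initial gap by solving*

$$O\bigl(\sqrt n\;d^{\alpha}\log(1/\epsilon)\bigr)$$

*linear systems. The implied constant depends only on $p$. Each system has matrix $AWA^T$, where $W$ is positive definite and block diagonal, and each block of $W$ is a diagonal matrix plus a matrix of rank at most three.*

Proof: First let $p>2$. Run the algorithm with the functions (12), resetting the thresholds after every iteration. Start with

$$\sigma_i=1-\Bigl(\frac{p_i}2-1\Bigr)\frac{n_i\kappa}d,$$

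which is positive for small $\kappa$. Then $f_i=r_{i2}=0$, and (4) gives $r_{i1}=0$. So initially $\delta=0$.

After instruction 1, all the numbers $\sigma_i\tau_i^{p_i}$ equal $\kappa'=(1+\beta)\kappa/d$. Hence $G=4\Xi/\kappa'$ has the form required in Proposition 7, with $l=(i,j)$ and $t_l=\hat v_{ij}/\tau_i$. Since $\Xi(0)=\frac14\sum f_i$ and $\Xi\ge-\frac12\|r\|_2^2$, we have $\Xi(0)-\min\Xi\le\delta^2\le1$. We may therefore take $V_0=4d/\kappa$.

Apply Proposition 7 and set $\hat g_{ij}=\tau_i^{p_i-1}\pi_l$. The first part of (13) says that $(h,\hat g)$ is a step. Its defect is $\kappa'$ times the sum in (13), so it is at most $C\kappa$.

Now fix $\kappa<1/(2p)$ so small that this defect is at most $\eta^2/100$, and that the change in Proposition 5 is at most $\eta/5$. This choice depends only on $p$. By Corollary 1 and Proposition 5, we have $\delta\le\eta$ after each reset. Each of the $O(\sqrt n\log(1/\epsilon))$ iterations costs $O(d^\alpha)$ solves.

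Since $\psi_i\le\|\cdot\|_{p_i}^{p_i}$, Proposition 2 gives $z\in\mathcal K^*$ and the bound on the gap. It also gives

$$\|v_i\|_{p_i}^{p_i}\le\psi_i(v_i)+\frac{p\kappa}{\sigma_i}\le1-\frac{1/2-p\kappa}{\sigma_i}<1,$$

so $x$ lies in the original cone $\mathcal K$.

The quadratic form of every solve is block diagonal. In the coordinates $(\theta_{i1},k_i)$, each block is a positive diagonal form plus a multiple of $\theta_{i2}^2$. In the original coordinates, both this block and its inverse are diagonal plus rank at most three. Minimizing over $\ker A$ takes one system with matrix $AWA^T$, where $W$ is the inverse of the matrix of the form.

For $p=2$, Theorem 1 applies, and (7) is itself such a solve.

For $p<2$, exchange the roles of $x$ and $z$, and of $\mathcal L$ and $\mathcal L^\perp$. The starting point remains standard. The dual exponents lie in $[2,q]$ with $q=p/(p-1)$, and

$$\frac{q-2}{3q-2}=\frac{2-p}{p+2}=\alpha.$$

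The solves are now over the range of $A^T$, so $W$ is the matrix of the form itself. ■

COROLLARY 2 *Under the hypotheses of Proposition 3, with $\rho$ given, no starting point is needed. The bounds of Theorems 1 and 2, with $\log(n/\epsilon)$ in place of $\log(1/\epsilon)$, suffice to find $x\in\mathcal K$, $z\in\mathcal K^*$ and $y$ satisfying (6).*

Proof: Apply the theorems to the artificial problem, with reduction factor $\epsilon/(2n+4)$. ■

Cones of very unequal sizes can be balanced beforehand. In an $\ell_q$ cone, any $d$ of the coordinates under the norm may be replaced by one new variable that bounds their $\ell_q$ norm. This adds one cone and shortens the old one by $d-1$. With $d=\lceil N/n\rceil+1$, at most $n$ such operations give an equivalent problem with all $n_i\le d$. For that problem the factor $\sqrt n\,d^\alpha$ in Theorem 2 is

$$O\bigl(n^{1/2-\alpha}N^\alpha\bigr)=O\bigl(\sqrt N\,(n/N)^{1/6}\bigr).$$

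Theorem 2 does not cover $p=1$, $p=\infty$, or problems with exponents on both sides of 2. Theorem 1 applies to all of these.
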